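# Limit Laws for Effective Scenarios in Distributionally Robust Optimization with Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scenario of a Distributionally Robust Optimization (DRO) problem is effective if removing it from the support of the ambiguity set lowers the optimal value. Known conditions classify the scenarios of one solved instance. We ask which scenarios are effective, and how many, when $n$ scenarios are sampled independently and the ambiguity set is a Euclidean 1-Wasserstein ball on the sample.

In fixed dimension $m\ge2$, we consider costs convex in the uncertain vector and a bounded, continuous, positive density on a convex body. Under a nondegeneracy condition and a condition on how the decision enters the cost, we prove a strong law with an explicit probability that a scenario at a given point is effective. This probability can lie strictly between zero and one. It does so at all small radii for two-stage linear programs with random right-hand side, provided that the risk-neutral solution is unique and the steepest piece of the recourse function has positive probability. No rule that looks only at the scenario can then predict effectiveness consistently. For these programs we also count the ineffective scenarios when the radius vanishes more slowly than $1/n$.

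In growing dimension, for concentrated isotropic data and Lipschitz costs with bounded densities, effectiveness is asymptotically determined by cost rank when $\log n=o(m)$. An exact solution of the Gaussian linear case shows that this threshold is sharp.

**Keywords:** Distributionally robust optimization, Wasserstein distance, effective scenarios, Poisson limit, phase transition

## 1 Introduction

Distributionally Robust Optimization (DRO) minimizes the largest expected cost over an ambiguity set of distributions; see the survey [9]. A frequent choice of ambiguity set is a Wasserstein ball around an empirical distribution [e.g., 8, 11]. In stochastic programming, the distributions in the ball are often confined to a finite list of scenarios, so that the inner problem is a linear program [e.g., 7, 13]. We call this model DRO-W and its total variation counterpart DRO-TV.

A decision maker who solves such a model wants to know which scenarios drive the answer. Rahimian, Bayraksan and Homem-de-Mello [15] formalized this by calling a scenario *effective* if its removal changes the optimal value. They showed that in DRO-TV the effective scenarios are, up to ties, those whose cost exceeds a quantile. The concept was extended to newsvendor models with continuous demand [16] and to multistage problems [17]. Arpón et al. [2] used it for scenario reduction with Conditional Value-at-Risk objectives and proved that their estimate of the ineffective scenarios is consistent. For scenario reduction in DRO by clustering, see [1].

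The closest work to ours is that of Zhou and Bayraksan [20], who gave sufficient conditions for effectiveness in DRO-W. Their conditions are checked after solving an instance, and they do not say what the effective set looks like. The experiments in [20] show two behaviors. With 40 uncertain parameters, DRO-W resembles DRO-TV. With 5, cost is a poor guide to effectiveness. That paper leaves open the extension to continuous distributions and the prediction of effective scenarios by classification methods.

We study these questions for $n$ scenarios sampled from a density on $\mathbb R^m$, with Euclidean transportation costs.

* **A limit law (Theorem 1).** Let $m\ge2$ be fixed, the support compact and convex, and the cost convex in the uncertain vector. Under Assumptions A1–A3, a scenario at $\xi$ is effective with an explicit limiting probability $e(\xi)$. No smoothness of the cost is required, and the optimization over the decision is included.
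* **A limit on prediction (Corollary 1 and Theorem 2).** The best asymptotic error of a rule that sees only the scenario is the mean of $\min\{e,1-e\}$. It is positive at all small radii for two-stage programs with random right-hand side, a unique risk-neutral solution, and a steepest region of positive probability. In these problems the ineffective scenarios lie where the marginal cost is highest, and they are interspersed with effective ones.
* **Vanishing radii (Theorem 3).** For the linear programs in this class, if $\rho_n\to0$ and $n\rho_n\to\infty$, the number of ineffective scenarios is asymptotically an explicit constant times $n\rho_n$.
* **A sharp threshold (Theorem 4).** For concentrated isotropic data and Lipschitz costs with bounded densities, DRO-W follows the quantile rule of DRO-TV when $\log n=o(m)$. For Gaussian data and a linear cost, the rule fails whenever $(\log n)/m$ has a positive finite limit, and we find the rule that replaces it.

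The mechanism behind Theorem 1 is as follows. Where the slope of the cost equals the price of the transportation budget, moving mass along the gradient yields no net gain or loss. In the sampled problem the price falls slightly, and a scenario becomes ineffective when another one lands in a thin cone ahead of it. The budget constraint forces this cone to have probability of order $1/n$.

Some ingredients come from elsewhere. Counting sample points with an empty cone goes back to the study of Pareto maxima [4]. The nearest and farthest maximizers in the Wasserstein dual appear in [8]. Expansions transverse to transport rays [6] underlie the entropic selection results for Monge's problem in [3, 12], which concern regularized transport between two given densities. To our knowledge, no limit law for the effective scenarios of DRO-W was previously available.

Section 2 gives the setting and background. Section 3 treats fixed dimension, Section 4 compares DRO-W with DRO-TV in growing dimension, and Section 5 concludes.

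## 2 Setting, Notation, and Background

### 2.1 Problem Class

Let $\mathcal X\subset\mathbb R^{d_x}$ be nonempty, compact and convex. Let the cost $h:\mathcal X\times\mathbb R^m\to\mathbb R$ be continuous, and convex in $x$. The scenarios $\xi_1,\xi_2,\dots$ are drawn independently from a distribution $\mu$ with density $g$. We write $|\cdot|$ for the Euclidean norm and $c_{ij}=|\xi_i-\xi_j|$. For a radius $\rho>0$, DRO-W is

$$v_n=\min_{x\in\mathcal X}f_n(x),\qquad f_n(x)=\max_{\gamma\ge0}\Big\{\sum_{i,j\le n}\gamma_{ij}h(x,\xi_j):\ \sum_j\gamma_{ij}=\frac1n\ \ \forall i,\quad \sum_{i,j}c_{ij}\gamma_{ij}\le\rho\Big\}.\tag{1}$$

A maximizer $\gamma$ is a *worst-case plan*. We write $o_P(a_n)$ for a quantity whose ratio to $a_n$ tends to zero in probability.

### 2.2 Background on DRO-W

By linear programming duality, $f_n(x)=\min_{\lambda\ge0}\Phi_n(x,\lambda)$, where

$$\Phi_n(x,\lambda)=\lambda\rho+\frac1n\sum_i\max_j\{h(x,\xi_j)-\lambda c_{ij}\}\tag{2}$$

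is jointly convex. Let $\mathcal A_i(x,\lambda)$ be the set of maximizers in the $i$th term, called the *destinations* of scenario $i$. Let $\ell_i^-(x,\lambda)$ and $\ell_i^+(x,\lambda)$ be the smallest and largest $c_{ij}$ over $j\in\mathcal A_i(x,\lambda)$, and let $\bar\ell^\pm$ be their averages over $i$. The categories of [20] can be written as

$$\Omega_U=\{i:\ell_i^+=0\},\qquad \Omega_N=\{i:\ell_i^->0\},\qquad \Omega_M=\{i:\ell_i^-=0<\ell_i^+\}.$$

### 2.3 Background on Effective Scenarios

**Definition 1** ([15]). Scenario $i$ is *effective* if adding the constraints $\gamma_{ki}=0$ for all $k$ to (1) lowers $v_n$, where an infeasible maximization has value $-\infty$. We denote the set of effective scenarios by $\mathcal E_n$.

Part (iii) below is contained in [20, Theorems 1 and 2]. We include a short proof.

**Lemma 1.**

*(i) If $\lambda<\lambda'$, then $\ell_i^-(x,\lambda)\ge\ell_i^+(x,\lambda')$.*

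*(ii) Let $\lambda$ minimize $\Phi_n(x,\cdot)$. Every worst-case plan at $x$ sends the mass of $i$ to $\mathcal A_i(x,\lambda)$. Moreover, $\bar\ell^-(x,\lambda)\le\rho$, and $\rho\le\bar\ell^+(x,\lambda)$ if $\lambda>0$. Hence, for $\lambda',\lambda''\ge0$,*

$$\bar\ell^+(x,\lambda')<\rho\ \Rightarrow\ \lambda\le\lambda',\qquad\qquad \bar\ell^-(x,\lambda'')>\rho\ \Rightarrow\ \lambda>\lambda''.\tag{3}$$

*(iii) At any minimizer of $\Phi_n$, we have $\Omega_U\subseteq\mathcal E_n\subseteq\Omega_U\cup\Omega_M$.*

*Proof.* The $i$th maximum in (2) is convex in $\lambda$, with right derivative $-\ell_i^-$ and left derivative $-\ell_i^+$. This and complementary slackness give (i) and (ii).

For (iii), let $(x,\lambda)$ be a minimizer. If $i\in\Omega_U$, every worst-case plan at $x$ has $\gamma_{ii}=1/n$, so removing $i$ strictly lowers the value at $x$. If $i\in\Omega_N$, some $j$ satisfies $h(x',\xi_j)-\lambda'c_{ij}>h(x',\xi_i)$ for all $(x',\lambda')$ near $(x,\lambda)$. By the triangle inequality, $i$ is then no scenario's destination. Deleting it from the maxima in (2) gives a convex function that equals $\Phi_n$ near $(x,\lambda)$, and therefore has the same minimum. □

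## 3 Effective Scenarios in Fixed Dimension

### 3.1 Categories of the Population

**Assumption A1.** The dimension $m\ge2$ is fixed, and $\mu$ is supported on a compact convex set $\Xi$. The density $g$ is bounded, is continuous and positive on the interior of $\Xi$, and vanishes outside $\Xi$. Each $h(x,\cdot)$ is convex on $\mathbb R^m$.

The population version of (2) is

$$\Phi(x,\lambda)=\lambda\rho+\int\max_{y\in\Xi}\{h(x,y)-\lambda|y-\xi|\}\,d\mu(\xi).$$

**Assumption A2.** $\Phi$ has a unique minimizer $(x^*,\lambda^*)$ on $\mathcal X\times[0,\infty)$, and $\lambda^*>0$.

Put $h^*=h(x^*,\cdot)$ and $\mathcal A(\xi)=\arg\max_{y\in\Xi}\{h^*(y)-\lambda^*|y-\xi|\}$. We partition $\Xi$ into

$$\Xi_U=\{\xi:\mathcal A(\xi)=\{\xi\}\},\qquad\Xi_N=\{\xi:\xi\notin\mathcal A(\xi)\},\qquad \Xi_M=\Xi\setminus(\Xi_U\cup\Xi_N).$$

Let $H(\xi)$ be the maximum value in the definition of $\mathcal A(\xi)$. The function $H$ is $\lambda^*$-Lipschitz. Call an interior point $\xi$ of $\Xi$ *regular* if $H$ and $h^*$ are differentiable at $\xi$ and there is a symmetric positive semidefinite matrix $\nabla^2h^*(\xi)$ with

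$$\begin{aligned}h^*(\xi+v)&=h^*(\xi)+\nabla h^*(\xi)\cdot v+\tfrac12v^\top\nabla^2h^*(\xi)v+o(|v|^2),\\ \nabla h^*(\xi+v)&=\nabla h^*(\xi)+\nabla^2h^*(\xi)v+o(|v|).\end{aligned}\tag{4}$$

The second line is taken over points of differentiability. Almost every point of $\Xi$ is regular, by the theorems of Rademacher and Alexandrov [19, Theorems 13.2 and 13.51].

When $|\nabla h^*(\xi)|=\lambda^*$, define

$$u(\xi)=\nabla h^*(\xi)/\lambda^*,\qquad K(\xi)=\nabla^2h^*(\xi)/\lambda^*,\qquad R(\xi)=\max\{r:\xi+ru(\xi)\in\Xi\}.$$

**Lemma 2.** *Let $\xi$ be regular.*

*(i) If $\xi\in\Xi_N$, then $\mathcal A(\xi)$ is a single point $\bar y(\xi)$.*

*(ii) If $\xi\in\Xi_U$, then $|\nabla h^*(\xi)|<\lambda^*$.*

*(iii) If $\xi\in\Xi_M$, then $|\nabla h^*(\xi)|=\lambda^*$ and $\mathcal A(\xi)=\{\xi+ru(\xi):0\le r\le R(\xi)\}$.*

*Proof.* If $y\in\mathcal A(\xi)\setminus\{\xi\}$, then $h^*(y)-\lambda^*|y-\cdot|$ touches $H$ from below at $\xi$. Thus $\nabla H(\xi)=\lambda^*(y-\xi)/|y-\xi|$, and $\mathcal A(\xi)$ lies on one segment from $\xi$ to the boundary of $\Xi$. The maximized function is convex along this segment. If $\xi$ is not a maximizer, only the far endpoint can be one. This proves (i).

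If $\xi\in\mathcal A(\xi)$, then $h^*$ touches $H$ from below at $\xi$, so $\nabla h^*(\xi)=\nabla H(\xi)$ has norm at most $\lambda^*$. If the norm is smaller than $\lambda^*$, the formula for $\nabla H$ excludes other maximizers. If it equals $\lambda^*$, convexity gives $h^*(\xi+ru)\ge h^*(\xi)+\lambda^*r$, so the whole segment maximizes. □

Define

$$\rho_-=\int_{\Xi_N}|\bar y(\xi)-\xi|\,d\mu,\qquad \rho_+=\rho_-+\int_{\Xi_M}R\,d\mu .$$

The right and left derivatives of $\Phi(x^*,\cdot)$ at $\lambda^*$ are $\rho-\rho_-$ and $\rho-\rho_+$. Hence $\rho_-\le\rho\le\rho_+$.

The optimal decision of (1) depends on the sample. The next assumption ensures that small changes of the decision preserve the ties in Lemma 2(iii). A *similarity* is an affine map that multiplies all distances by one positive factor, its ratio.

**Assumption A3.** At least one of the following holds.

(a) $\mu(\Xi_M)=0$.

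(b) For $x$ near $x^*$, we have $h(x,\xi)=h^*(S_x\xi)+c_0(x)$, where the similarities $S_x$ tend to the identity as $x\to x^*$. For almost every $\xi\in\Xi_M$, the inequality $h^*(y)\le h^*(\xi)+\lambda^*|y-\xi|$ holds for all $y\in S_x\Xi$ and all $x$ in a neighborhood of $x^*$, which may depend on $\xi$.

(c) We have $h(x,\xi)=\max_k\{a_k(x)\cdot\xi+\beta_k(x)\}$ for finitely many continuous $a_k,\beta_k$. The slopes with $|a_k(x^*)|=\lambda^*$ have a common norm for each $x$ near $x^*$. For almost every $\xi\in\Xi_M$, only one piece of $h^*$ is active on $\mathcal A(\xi)$.

When the decision is fixed, (b) holds for every convex cost. Its first requirement also holds for costs $Q(\xi-Tx)$, and for costs $\psi(x\cdot\xi)$ with $x^*\neq0$. Its second requirement holds whenever $h^*$ is $\lambda^*$-Lipschitz on $\mathbb R^m$.

### 3.2 Limit Laws for DRO-W

For a regular point $\xi\in\Xi_M$, define

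$$g_\xi(r)=g(\xi+ru(\xi))\sqrt{\det(I+rK(\xi))},\qquad V_p(\xi)=\int_0^{R(\xi)}r^{m-1+p}g_\xi(r)\,dr .$$

Consider a Poisson process of points $(r,z)\in(0,R(\xi))\times\mathbb R^{m-1}$ with intensity $g_\xi(r)\,dr\,dz$. For $\tau\ge0$, give each point the *score*

$$\tau r-\frac{|z|^2}{2r},\tag{5}$$

and add one more option with $r=0$ and score $0$. Almost surely, the scores are distinct and only finitely many exceed $-1$. Let $\ell_\tau(\xi)$ be the $r$-coordinate of the best option, and put $\ell_\infty(\xi)=R(\xi)$. If $\kappa$ is the volume of the unit ball in $\mathbb R^{m-1}$, then

$$\mathbb P(\ell_\tau(\xi)=0)=\exp\big(-\kappa(2\tau)^{(m-1)/2}V_0(\xi)\big).\tag{6}$$

The variable $\ell_\tau$ is nondecreasing in $\tau$ and almost surely constant near any given finite $\tau$. It increases to $R(\xi)$ as $\tau\to\infty$, because there are points with $r$ arbitrarily close to $R(\xi)$. If $\mu(\Xi_M)>0$, these facts and (6) show that

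$$b(\tau)=\rho_-+\int_{\Xi_M}\mathbb E\,\ell_\tau(\xi)\,d\mu(\xi)$$

is a continuous, strictly increasing map from $[0,\infty]$ onto $[\rho_-,\rho_+]$. In that case let $\tau^*$ solve $b(\tau^*)=\rho$. Define, almost everywhere,

$$e(\xi)=\begin{cases}1,&\xi\in\Xi_U,\\ 0,&\xi\in\Xi_N,\\ \exp\big(-\kappa(2\tau^*)^{(m-1)/2}V_0(\xi)\big),&\xi\in\Xi_M.\end{cases}$$

**Theorem 1** (Limit law for effective scenarios). *Suppose A1–A3 hold, and let $(x_n,\lambda_n)$ be any minimizers of $\Phi_n$.*

*(i) For every deterministic sequence of Borel functions $w_n:\mathbb R^m\to[-1,1]$,*

$$\frac1n\sum_{i=1}^nw_n(\xi_i)\big(\mathbf 1\{i\in\mathcal E_n\}-e(\xi_i)\big)\to0\quad\text{almost surely}.$$

*In particular, $|\mathcal E_n|/n\to\int e\,d\mu$. Moreover, $|\Omega_M|/n\to0$ almost surely.*

*(ii) Almost surely, any worst-case plans at $x_n$, viewed as measures on $\Xi\times\Xi$, converge weakly to the law of $(\xi,\xi')$. Here $\xi\sim\mu$, and $\xi'$ equals $\xi$ on $\Xi_U$, $\bar y(\xi)$ on $\Xi_N$, and $\xi+\ell_{\tau^*}(\xi)u(\xi)$ on $\Xi_M$.*

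The functions $w_n$ may oscillate arbitrarily fast. A fractional value of $e$ therefore cannot come from a fine deterministic pattern.

**Corollary 1.** *Suppose A1–A3 hold. Predict that scenario $i$ is effective when $\xi_i\in C_n$, where $C_n$ are any deterministic Borel sets. Almost surely, the lower limit of the fraction of errors is at least*

$$\int\min\{e,1-e\}\,d\mu,$$

*and $C_n=\{e>1/2\}$ attains this value. It is positive if and only if $\rho_-<\rho<\rho_+$.*

By conditioning, the bound also applies to rules trained on independent data. We next show that the positive case occurs in standard models.

**Assumption A4.** The cost has one of the following forms:

(a) $h(x,\xi)=\max_k\{a_k\cdot\xi+\beta_k(x)\}$, with finitely many distinct vectors $a_k$ and continuous convex $\beta_k$;

(b) $h(x,\xi)=c_0(x)+Q(\xi-Tx)$, with $Q$ convex and Lipschitz on $\mathbb R^m$.

The Lipschitz constant $L$ of $h(x,\cdot)$ on $\mathbb R^m$, which does not depend on $x$, is positive. The risk-neutral problem $\min_x\int h(x,\xi)\,d\mu$ has a unique solution $x^0$. The *steepest region* $\Xi^0=\{\xi\in\Xi:|\nabla_\xi h(x^0,\xi)|=L\}$ has positive probability.

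Form (a) includes two-stage linear programs with a finite recourse function in which only the right-hand side depends, affinely, on $\xi$. On $\Xi^0$, define $u$ and $R$ as above with $(x^0,L)$ in place of $(x^*,\lambda^*)$, and put $\rho_0=\int_{\Xi^0}R\,d\mu>0$.

**Theorem 2** (Two-stage programs). *Suppose A1 and A4 hold and $0<\rho<\rho_0$. Then A2 and A3 hold with $(x^*,\lambda^*)=(x^0,L)$. Almost everywhere, $e=1$ outside $\Xi^0$ and $0<e<1$ on $\Xi^0$. If $v_n^0=\min_x\frac1n\sum_ih(x,\xi_i)$, then almost surely*

$$n^{2/(m-1)}\big(v_n^0+L\rho-v_n\big)\to L\int_0^{\tau^*}(\rho-b(\tau))\,d\tau>0.\tag{7}$$

**Theorem 3** (Vanishing radius). *Suppose A1 holds and A4 holds with form (a). Let the radius satisfy $\rho_n\to0$ and $n\rho_n\to\infty$. Define $V_p$ on $\Xi^0$ with $K=0$. Then, for any deterministic Borel sets $C_n$,*

$$\#\{i\notin\mathcal E_n:\xi_i\in C_n\}=n\rho_n\left(\frac{\int_{C_n\cap\,\Xi^0}V_0\,d\mu}{\int_{\Xi^0}V_1\,d\mu}+o_P(1)\right).$$

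Section 3.3 handles the scenarios outside $\Xi_M$, and Section 3.4 handles those inside it. Both assume A1 and A2. Section 3.5 proves the main results.

### 3.3 Results for Scenarios without Ties

**Lemma 3.** *Almost surely, the minimizers of $\Phi_n$ converge to $(x^*,\lambda^*)$, and the following hold for every sequence $(x_n,\lambda_n)\to(x^*,\lambda^*)$.*

*(i) If, along a subsequence, $\xi_{i_n}\to\xi$ and $j_n\in\mathcal A_{i_n}(x_n,\lambda_n)$, then all limit points of $\xi_{j_n}$ lie in $\mathcal A(\xi)$.*

*(ii) All but $o(n)$ of the scenarios in $\Xi_U$ belong to $\Omega_U$. All but $o(n)$ of those in $\Xi_N$ belong to $\Omega_N$ and have all their destinations within $o(1)$ of $\bar y(\xi_i)$. Together, these two groups contribute $\rho_-+o(1)$ to $\bar\ell^\pm(x_n,\lambda_n)$.*

*Proof.* The sample becomes dense in $\Xi$, and $h$ is uniformly continuous on $\mathcal X\times\Xi$. This gives (i). With the uniform law of large numbers, it also gives $\Phi_n\to\Phi$ uniformly on compact sets. Comparison with $\lambda=0$ bounds every optimal multiplier by $(\max h-\min h)/\rho$, where the extrema are over $\mathcal X\times\Xi$. The minimizers therefore converge by A2.

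On a compact set of regular points of $\Xi_N$, the map $\bar y$ is continuous and $|\bar y(\xi)-\xi|$ is bounded away from zero. By (i), the destinations approach $\bar y(\xi_i)$ uniformly there.

On a compact set of regular points of $\Xi_U$, we have $\mathcal A_i=\{i\}$ for all large $n$. Otherwise, (i) gives distinct $\xi_{i_n},\xi_{j_n}$ that converge to one point $\xi$ of the set and satisfy

$$h(x_n,\xi_{j_n})-h(x_n,\xi_{i_n})\ge\lambda_nc_{i_nj_n}.$$

The subgradients of $h(x_n,\cdot)$ at $\xi_{j_n}$ then have norm at least $\lambda_n$. When finite convex functions converge pointwise, their subgradients at converging points approach the subdifferential of the limit [18, Theorem 24.5]. Thus $|\nabla h^*(\xi)|\ge\lambda^*$, contrary to Lemma 2(ii).

Exhausting $\Xi_U$ and $\Xi_N$ in measure by such compact sets proves (ii). □

### 3.4 Results for Scenarios with Ties

In this subsection and in the proof of Theorem 1, we divide $h$ by $\lambda^*$, so that $\lambda^*=1$. Put

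$$\Delta(\zeta,y)=|y-\zeta|-h^*(y)+h^*(\zeta).$$

For a bounded set $Y\supseteq\Xi$, let $M_Y$ be the set of regular points $\zeta\in\Xi_M$ with $\Delta(\zeta,y)\ge0$ for all $y\in Y$. The next lemma shows that the Hessian at $\zeta$ controls $\Delta$ along the whole segment $\mathcal A(\zeta)$.

**Lemma 4.** *Let $\zeta\in M_Y$ be a Lebesgue density point of $M_Y$, and write $u,K,R$ for their values at $\zeta$. Then $Ku=0$, and the following hold.*

*(i) There is $c_\zeta>0$ such that $\Delta(\zeta,y)\ge c_\zeta\big|y-\zeta-|y-\zeta|u\big|^2$ for all $y\in Y$.*

*(ii) For $0<r<R$ and $z\perp u$,*

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}\Delta(\zeta,\zeta+ru+\varepsilon z)=\frac{z^\top(I+rK)^{-1}z}{2r}.$$

*Proof.* Because $\zeta$ is a density point, each small vector $\bar v$ is within $o(|\bar v|)$ of a vector $v$ with $\zeta+v\in M_Y$. Since $|\nabla h^*|=1$ on $M_Y$, (4) gives $u^\top K\bar v=0$ for every $\bar v$. Hence $Ku=0$.

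(i) Choose $C_0,r_0>0$ such that each $\bar v$ with $|\bar v|\le r_0$ is within $|\bar v|/2$ of a vector $v$ satisfying

$$\zeta+v\in M_Y,\qquad h^*(\zeta+v)\le h^*(\zeta)+u\cdot v+C_0|v|^2 .$$

Write $y=\zeta+r\omega$ with $|\omega|=1$ and $0<r\le d_Y=\operatorname{diam}Y$. For such a $v$,

$$h^*(y)\le h^*(\zeta+v)+|r\omega-v|,\qquad |r\omega-v|\le r-\omega\cdot v+\frac{|v|^2}{2r}.$$

Therefore

$$\Delta(\zeta,y)\ge(\omega-u)\cdot v-\Big(C_0+\frac1{2r}\Big)|v|^2 .$$

Take $\bar v=tr(\omega-u)$ with $t=\min\{r_0/(2d_Y),\,1/(9C_0d_Y+5)\}$. The first term is at least $tr|\omega-u|^2/2$. Since $|v|\le\frac32|\bar v|$, the subtracted term is at most $tr|\omega-u|^2/4$. This proves (i) with $c_\zeta=t/(4d_Y)$.

(ii) Put $y=\zeta+ru+\varepsilon z$, which lies in $\Xi$ for small $\varepsilon$, and put $z_0=(I+rK)^{-1}z\perp u$. Choose $\zeta'=\zeta+v\in M_Y$ with $v=\varepsilon z_0+o(\varepsilon)$. The unit vector $u'=\nabla h^*(\zeta')$ equals $u+\varepsilon Kz_0+o(\varepsilon)$, so $y-\zeta'=ru'+o(\varepsilon)$. By convexity and the definition of $M_Y$,

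$$0\le\Delta(\zeta',y)\le|y-\zeta'|-u'\cdot(y-\zeta')=o(\varepsilon^2).$$

Up to errors $o(\varepsilon^2)$, we thus have $h^*(y)=h^*(\zeta')+|y-\zeta'|$ and

$$h^*(\zeta')=h^*(\zeta)+u\cdot v+\frac{\varepsilon^2}2z_0^\top Kz_0,\qquad |y-\zeta'|=r-u\cdot v+\frac{\varepsilon^2|z-z_0|^2}{2r},\qquad |y-\zeta|=r+\frac{\varepsilon^2|z|^2}{2r}.$$

The limit is $(|z|^2-|z-z_0|^2-rz_0^\top Kz_0)/(2r)$. Substituting $z=z_0+rKz_0$ reduces it to $z\cdot z_0/(2r)$. □

Let $\theta(x)$ be the ratio of $S_x$ under A3(b), or the common norm of the tied slopes under A3(c). Define

$$\varepsilon_n=n^{-1/(m-1)},\qquad\lambda_n^\tau(x)=\theta(x)(1-\tau\varepsilon_n^2).$$

The next result holds simultaneously for all sequences of decisions, so it applies to decisions computed from the sample.

**Proposition 1.** *Suppose A3(b) or A3(c) holds. Fix $\tau>0$, $s\ge0$, and Borel functions $w_n:\mathbb R^m\to[0,1]$. Almost surely, for every sequence $x_n\to x^*$ and both signs,*

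$$\frac1n\sum_{i:\,\xi_i\in\Xi_M}w_n(\xi_i)\mathbf 1\{\ell_i^\pm(x_n,\lambda_n^\tau(x_n))>s\}-\int_{\Xi_M}w_n(\xi)\,\mathbb P(\ell_\tau(\xi)>s)\,d\mu\to0.\tag{8}$$

*Proof.* Steps 1–4 treat A3(b). They do not use the optimality of $(x^*,\lambda^*)$.

*Step 1: Reduction to thin tubes.* Define the score $\sigma_n(\zeta,y)=\tau|y-\zeta|-\varepsilon_n^{-2}\Delta(\zeta,y)$. The set $\mathcal A_i(x,\lambda_n^\tau(x))$ consists of the indices $j$ that maximize $\sigma_n(S_x\xi_i,S_x\xi_j)$. With $\max\varnothing=-\infty$, let

$$D_i(S)=\max_{j:\,c_{ij}>s}\sigma_n(S\xi_i,S\xi_j)-\max_{j:\,c_{ij}\le s}\sigma_n(S\xi_i,S\xi_j).$$

Then $\ell_i^->s$ exactly when $D_i>0$, and $\ell_i^+>s$ exactly when $D_i\ge0$. Let $D(\xi)$ be the same difference for the Poisson scores (5), including the option $r=0$. It is almost surely nonzero, and it is positive exactly when $\ell_\tau(\xi)>s$.

We can bound the indicators above and below by Lipschitz functions. It therefore suffices to prove

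$$\frac1n\sum_{i:\,\xi_i\in\Xi_M}w_n(\xi_i)\varphi(D_i(S_{x_n}))-\int_{\Xi_M}w_nF\,d\mu\to0,\qquad F(\xi)=\mathbb E\,\varphi(D(\xi)),\tag{9}$$

for each Lipschitz $\varphi$ with values in $[0,1]$ that vanishes on $[-\infty,-1]$. The option $j=i$ has score zero, so points with score below $-1$ do not affect $\varphi(D_i)$.

Fix $\eta>0$. By A3(b), there is a neighborhood $\mathcal N$ of $x^*$ on which $\theta\in[1/2,2]$, such that $Y=\Xi\cup\bigcup_{x\in\mathcal N}S_x\Xi$ is bounded and $\mu(\Xi_M\setminus M_Y)<\eta$. Choose a compact set $B\subseteq M_Y$ with $\mu(\Xi_M\setminus B)<\eta$ on which Lemma 4 holds with a common constant. For $\zeta\in B$ and $y\in Y$, Lemma 4(i) gives

$$\sigma_n(\zeta,y)\ge-1\quad\Longrightarrow\quad\big|y-\zeta-|y-\zeta|u(\zeta)\big|\le C\varepsilon_n.\tag{10}$$

Set

$$Z_n(S)=\frac1n\sum_iw_n(\xi_i)\mathbf 1_B(S\xi_i)\varphi(D_i(S)).$$

*Step 2: The mean.* Let $n\to\infty$ and $x\to x^*$ deterministically, and write $S=S_x$. Fix $\zeta\in B$ and place $S\xi_1$ at $\zeta$. Write each other point $S\xi_j$ as $\zeta+ru+\varepsilon_nz$ with $z\perp u$.

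By (10), the points with score at least $-1$ satisfy $|z|\le C$ and $-C\varepsilon_n\le r\le\operatorname{diam}Y$. Since $n\varepsilon_n^{m-1}=1$, the intensity of the sample in the coordinates $(r,z)$ is bounded. It converges to $g(\zeta+ru)$ for $0<r<R$ and to zero for $r>R$. For fixed $(r,z)$ with $0<r<R$, the distance $c_{1j}$ tends to $r$, and by Lemma 4(ii) the score tends to

$$\tau r-\frac{z^\top(I+rK)^{-1}z}{2r}.$$

Substituting $z=(I+rK)^{1/2}z'$ turns this score into (5) and the intensity into $g_\zeta(r)$.

The pairs (distance, score) with score at least $-1$ therefore form binomial point processes whose finite intensity measures converge weakly. Such processes converge in law to the Poisson process with the limiting intensity. The functional $\varphi(D_1)$ is almost surely continuous at this limit, so its expectation tends to $F(\zeta)$. Dominated convergence in $\zeta$, followed by a change of variables, gives

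$$\mathbb EZ_n(S)=\int w_n(\xi)\,(\mathbf 1_BF)(S\xi)\,d\mu+o(1)=\int_Bw_nF\,d\mu+o(1).\tag{11}$$

The last equality holds because $(\mathbf 1_BF)\circ S\to\mathbf 1_BF$ in $L^1$ as $S$ tends to the identity.

*Step 3: Concentration.* For $y\in Y$, let $\mathcal I(y)=\{\zeta\in B:\sigma_n(\zeta,y)\ge-1\}$. We claim that its volume is $O(1/n)$, uniformly in $y$.

Divide $[0,\operatorname{diam}Y]$ into $O(1/\varepsilon_n)$ intervals of length at most $\varepsilon_n$. Suppose $\zeta,\zeta'\in\mathcal I(y)$ have their distances to $y$ in one interval, with left endpoint $t$. The gradient of a convex function is monotone, so (10) gives

$$|\zeta-\zeta'|\le\big|\zeta+tu(\zeta)-\zeta'-tu(\zeta')\big|\le2(C+1)\varepsilon_n.$$

Thus $\mathcal I(y)$ is covered by $O(1/\varepsilon_n)$ sets of diameter $O(\varepsilon_n)$. Its volume is $O(\varepsilon_n^{m-1})=O(1/n)$.

Now fix $S=S_x$ with $x\in\mathcal N$, and replace $\xi_j$ by an independent copy $\xi_j'$. A term $i\neq j$ of $Z_n(S)$ can change only if $S\xi_i\in\mathcal I(S\xi_j)\cup\mathcal I(S\xi_j')$. Given $\xi_j$ and $\xi'_j$, the number of such terms is binomial with bounded mean. By Jensen's inequality, the differences $d_j$ of the Doob martingale of $Z_n(S)$ satisfy $\|d_j\|_p\le C_p/n$ for every $p\ge2$. Burkholder's inequality [5], in the form $\|\sum_jd_j\|_p^2\le C_p'\sum_j\|d_j\|_p^2$, yields

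$$\mathbb P\big(|Z_n(S)-\mathbb EZ_n(S)|>\eta\big)=O(n^{-p/2})\quad\text{for every }p\ge2,\tag{12}$$

uniformly in $x\in\mathcal N$.

*Step 4: Uniformity in the decision.* Keeping $B$ fixed, shrink $\mathcal N$ so that two bounds hold for all $x\in\mathcal N$ and all large $n$. The error in (11) is at most $\eta$, and $\mu(\Xi_M\triangle S_x^{-1}B)\le2\eta$.

The bounded set $\{S_x:x\in\mathcal N\}$ contains an $n^{-3}$-net of size polynomial in $n$. Apply (12), Hoeffding's inequality and the Borel–Cantelli lemma. Almost surely, for all large $n$ and all net points $S$, we have $|Z_n(S)-\mathbb EZ_n(S)|\le\eta$, and at most $3\eta n$ scenarios lie in $\Xi_M\triangle S^{-1}B$.

Moving $S_{x_n}$ to its nearest net point changes each score by $O(n^{-3}\varepsilon_n^{-2})=O(1/n)$. The upper limit of the absolute error in (9) is therefore at most $6\eta$. Letting $\eta\downarrow0$ along a sequence proves (9).

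*Step 5: Case A3(c).* Fix a tied piece $k$. Taken as a cost on its own, it satisfies A3(b), with $S_x$ a rotation followed by scaling by $\theta(x)$. Its set $\Xi_M$ contains the interior of $\Xi$. So (8) holds for this affine cost.

Let $G$ be a compact set of regular points of $\Xi_M$ on whose segments $\mathcal A(\xi)$ only piece $k$ is active. On $G$, the two costs have the same $u$, $K$ and $R$. The union of these segments is compact, so the two costs agree on a neighborhood of it for all $x$ near $x^*$.

Lemma 3(i) uses only the density of the sample and continuity, so it applies to both costs. For large $n$ and $\xi_i\in G$, the destinations under either cost lie in this neighborhood, and hence they coincide. Apply (8) for the affine cost with weights $w_n\mathbf 1_G$. Summing over $k$ and exhausting $\Xi_M$ in measure by such sets completes the proof. □

### 3.5 Proof of Main Results

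*Proof of Theorem 1.* By linearity we may assume $0\le w_n\le1$. Lemmas 1 and 3 settle the scenarios outside $\Xi_M$, and with them the case A3(a). Suppose $\mu(\Xi_M)>0$.

Apply Proposition 1 with weight $1$ for all rational $\tau>0$ and $s\ge0$. Integrating over $s$ and adding the contribution from Lemma 3(ii), we obtain

$$\bar\ell^\pm(x_n,\lambda_n^\tau(x_n))\to b(\tau).\tag{13}$$

Let $0<\tau_1<\tau^*<\tau_2$ with $\tau_1,\tau_2$ rational. By (3) and (13), for all large $n$,

$$\lambda_n^{\tau_2}(x_n)\le\lambda_n\le\lambda_n^{\tau_1}(x_n).\tag{14}$$

By Lemma 1(i), each $\ell_i^\pm(x_n,\lambda_n)$ lies between its values at these two multipliers. If $\tau^*=0$, use zero as the lower bound on $\ell_i^\pm$. If $\tau^*=\infty$, use the upper bound $R(\xi_i)+o(1)$. By Lemma 3(i), this bound is uniform on compact sets of regular points of $\Xi_M$.

Now apply (8) with $s=0$, let $\tau_1,\tau_2\to\tau^*$, and use (6). For both signs,

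$$\frac1n\sum_{i:\,\xi_i\in\Xi_M}w_n(\xi_i)\mathbf 1\{\ell_i^\pm(x_n,\lambda_n)=0\}-\int_{\Xi_M}w_ne\,d\mu\to0 .$$

With weight $1$, the difference between the two signs gives $|\Omega_M|=o(n)$. By Hoeffding's inequality and the Borel–Cantelli lemma, the integral may be replaced by its sample average. Lemma 1(iii) then gives (i).

For (ii), use the same bounds with all rational $s$ and a countable dense family of continuous weights. For both signs, the empirical law of $(\xi_i,\ell_i^\pm)$ on $\Xi_M$ converges to the law of $(\xi,\ell_{\tau^*}(\xi))$. In particular, the average of $\ell_i^+-\ell_i^-$ tends to zero. By Lemmas 2(iii) and 3(i), each destination $\xi_j$ of $i$ is within $o(1)$ of $\xi_i+c_{ij}u(\xi_i)$, uniformly on compact sets of regular points of $\Xi_M$. Lemma 1(ii) now gives (ii). □

*Proof of Corollary 1.* The indicator of an error is $\mathbf 1_{C_n}(\xi_i)+w_n(\xi_i)\mathbf 1\{i\in\mathcal E_n\}$ with $w_n=1-2\cdot\mathbf 1_{C_n}$. By Theorem 1(i), in the average we may replace it by $1-e(\xi_i)$ on $C_n$ and by $e(\xi_i)$ elsewhere. This gives the bound and its attainment. The integral is positive exactly when $\mu(\Xi_M)>0$ and $0<\tau^*<\infty$, that is, when $\rho_-<\rho<\rho_+$. □

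*Proof of Theorem 2.* Let $\rho_0(x)$ be the analogue of $\rho_0$ at decision $x$. It is lower semicontinuous at $x^0$ by Fatou's lemma. For form (a), note that almost every $\xi$ keeps its active piece for $x$ near $x^0$. For form (b), first substitute $\zeta=\xi-Tx$.

Write $\bar h(x)=\int h(x,\xi)\,d\mu$. For $\lambda\ge L$, we have $\Phi(x,\lambda)=\bar h(x)+\lambda\rho$. For $\lambda<L$, moving each point of the steepest region to the end of its segment gives

$$\Phi(x,\lambda)\ge\bar h(x)+L\rho+(L-\lambda)(\rho_0(x)-\rho).$$

Thus $(x^0,L)$ is a strict local minimizer of the convex function $\Phi$, which proves A2.

Form (b) satisfies A3(b) because $h^*$ is $L$-Lipschitz. Form (a) satisfies A3(c) because a piece with $|a_k|=L$ grows strictly faster than every other piece in direction $a_k$. Moreover, $\Xi_N=\varnothing$, and $\Xi_M=\Xi^0$ almost everywhere by Lemma 2. Hence $\rho_-=0$, $\rho_+=\rho_0$ and $0<\tau^*<\infty$. This proves the claims about $e$.

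For (7), let $x_n\to x^0$ be any sequence, and let $\lambda_n=L(1-\tau_n\varepsilon_n^2)$ minimize $\Phi_n(x_n,\cdot)$. The derivation of (13) and (14) did not use the optimality of $x_n$, so $\tau_n\to\tau^*$. Integrating the derivative of $\Phi_n(x_n,\cdot)$ from $\lambda_n$ to $L$ gives

$$\frac1n\sum_ih(x_n,\xi_i)+L\rho-f_n(x_n)=L\varepsilon_n^2\int_0^{\tau_n}\Big(\rho-\bar\ell^+\big(x_n,L(1-\tau\varepsilon_n^2)\big)\Big)d\tau .$$

By (13) and monotonicity, the integral converges to the one in (7). The quantity $v_n^0+L\rho-v_n$ is at least the left-hand side evaluated at a sample-average minimizer, and at most its value at a minimizer of $f_n$. Both minimizers converge to $x^0$, which proves (7). □

*Proof of Theorem 3.* The function $f_n$ is within $L\rho_n$ of the sample-average cost, so its minimizers $x_n$ converge to $x^0$. Fix $t,\eta>0$. Define $\delta$ by $\kappa n(2\delta)^{(m-1)/2}=t\rho_n$, and put $\lambda=L(1-\delta)$.

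For each $k$ with $|a_k|=L$, let $\Gamma_k=\{v\ne0:a_k\cdot v\ge\lambda|v|\}$. This cone has solid angle $(1+o(1))t\rho_n/n$. At the decision $x^0$, let $P_k^-$ be the set where piece $k$ exceeds all others by at least $\eta$. Let $P_k^+$ be the set where it is within $\eta$ of the maximum. For large $n$, two implications hold.

* If $j\in\mathcal A_i(x_n,\lambda)$ and $j\ne i$, then $\xi_j-\xi_i\in\Gamma_k$ and $\xi_i\in P_k^+$ for some such $k$. To see this, take a piece $k$ active at $\xi_j$. Then $a_k\cdot(\xi_j-\xi_i)-\lambda c_{ij}$ is at least the gap between $h(x_n,\xi_i)$ and piece $k$ at $\xi_i$. This forces $|a_k|=L$ and a gap of at most $L\delta\operatorname{diam}\Xi$.
* If $\xi_i\in P_k^-$ and $\xi_j-\xi_i\in\Gamma_k$ for some $j$, then $i\notin\mathcal A_i(x_n,\lambda)$. Here we use that, almost surely, no difference lies on the boundary of a cone.

For $p\in\{0,1\}$ and a Borel set $C$, consider

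$$\sum_{i\ne j}c_{ij}^p\,\mathbf 1\{\xi_i\in C,\ \xi_j-\xi_i\in\Gamma_k\}.$$

In polar coordinates, its mean is $tn\rho_n(\int_CV_p\,d\mu+o(1))$, uniformly in $C$, with $V_p$ computed in direction $a_k$. Given either point of a pair, the cone event has probability $O(\rho_n/n)$. The variance is therefore $O(n\rho_n)$. Likewise, the expected number of triples $(i,j,j')$ of distinct indices with both $\xi_j-\xi_i$ and $\xi_{j'}-\xi_i$ in $\bigcup_k\Gamma_k$ is $O(n\rho_n^2)=o(n\rho_n)$.

Up to these triples, the pair sums over $P_k^-$ and $P_k^+$ bound from below and above the number of moved scenarios and the total distance moved. Letting $\eta\downarrow0$, we obtain

$$\#\{i:\xi_i\in C_n,\ \ell_i^\pm(x_n,\lambda)>0\}=tn\rho_n\Big(\int_{C_n\cap\,\Xi^0}V_0\,d\mu+o_P(1)\Big),$$

$$\bar\ell^\pm(x_n,\lambda)=t\rho_n\Big(\int_{\Xi^0}V_1\,d\mu+o_P(1)\Big).$$

Choose two values of $t$ on either side of $1/\int_{\Xi^0}V_1\,d\mu$. By (3), their multipliers enclose every optimal multiplier with probability tending to one. Let the two values approach each other, and apply Lemma 1(i) and (iii). □

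### 3.6 Discussion

**Example 1.** Let $\mu$ be uniform on $[0,1]^m$, let $\mathcal X=[0,1]$, and let $h(x,\xi)=x/2+(\xi^{(1)}-x)_+$, where $\xi^{(1)}$ is the first coordinate. Then $x^0=1/2$ and $\rho_0=1/8$. For $0<\rho<1/8$, there is a constant $t\in(0,\infty)$ such that

$$e(\xi)=1\ \text{ if }\xi^{(1)}<\tfrac12,\qquad e(\xi)=\exp\big(-t(1-\xi^{(1)})^m\big)\ \text{ if }\xi^{(1)}>\tfrac12 .$$

Up to $o(n)$ exceptions, the cheapest scenarios are all effective, and every ineffective scenario is a shortage scenario. Under the radii of Theorem 3, about $(2+4/m)n\rho_n$ scenarios are ineffective.

Under A1–A3, the bound $|\Omega_M|=o(n)$ shows that the conditions of [20] classify all but a vanishing fraction of scenarios, even when $\Xi_M$ has full measure. This is consistent with Corollary 1, because those conditions compare each scenario with the rest of the sample. When $\rho_-<\rho<\rho_+$, the corollary shows that some information about the rest of the sample is necessary.

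The number $v_n^0+L\rho$ in (7) is the optimal value when worst-case distributions may be supported anywhere in $\mathbb R^m$ [11, Theorem 6.3]. Thus (7) is the exact asymptotic error of restricting them to the sample. General discretization estimates [e.g., 10] rely on how well the scenarios fill the support, which is at best of order $n^{-1/m}$. In the setting of Theorem 2, the true exponent is more than twice as large.

## 4 Comparison between DRO-W and DRO-TV in Growing Dimension

### 4.1 A Threshold for the Quantile Rule

In DRO-TV with radius $\bar\rho\in(0,1)$, the effective scenarios are, up to ties, the most expensive fraction $1-\bar\rho$ at the optimal decision [15]. We now let $m,n\to\infty$. The set $\mathcal X$ is fixed, $\mu$ and $h$ may depend on $m$, and A1–A4 are not assumed.

**Assumption A5.** The distribution $\mu$ has mean zero and identity covariance. There is a constant $C$, independent of $m$, with the following properties.

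* Every 1-Lipschitz $F$ satisfies $\mu(|F-\int F\,d\mu|>t)\le2\exp(-t^2/C)$ for all $t>0$.
* The cost $h$ is $C$-Lipschitz in $(x,\xi)$.
* For each $x$, the random variable $h(x,\xi)$ has a density bounded by $C$.

The conditions on $\mu$ hold for the standard Gaussian and for the isotropic uniform distribution on a cube.

**Theorem 4.** *Fix $\bar\rho\in(0,1)$.*

*(i) Suppose A5 holds, $\log n=o(m)$, and $\rho=\bar\rho\sqrt{2m}$. Let $x_n$ solve (1). Then $\mathcal E_n$ differs in $o_P(n)$ elements from the set of $\lceil(1-\bar\rho)n\rceil$ scenarios with the largest costs $h(x_n,\xi_i)$.*

*(ii) Suppose $\mu$ is standard Gaussian, $h(x,\xi)=\xi^{(1)}$, and $(\log n)/m\to\alpha\in(0,\infty)$. Define $\lambda_\alpha\in(0,1)$ and $\ell_\alpha$ by*

$$\lambda_\alpha^2-\log(1-\lambda_\alpha^2)=2\alpha,\qquad\ell_\alpha=\sqrt{2-\lambda_\alpha^2},$$

*and let $\rho=\bar\rho\,\ell_\alpha\sqrt m$. Then $\mathcal E_n$ differs in $o_P(n)$ elements from the set of $\lceil(1-\bar\rho)n\rceil$ scenarios with the largest values of*

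$$\ell_\alpha\,\xi_i^{(1)}+\lambda_\alpha|\xi_i|.$$

In (ii), the pair $(\xi^{(1)},|\xi|-\sqrt m)$ converges to independent normal variables with variances $1$ and $1/2$. Every cost threshold therefore misclassifies a positive fraction of scenarios. Since this model satisfies A5, the condition $\log n=o(m)$ in (i) is sharp.

### 4.2 Proof of the Threshold

*Proof of Theorem 4(i).* Apply concentration to each of $\xi_i$ and $\xi_j$ in turn, and use $\mathbb Ec_{ij}^2=2m$. With probability tending to one,

$$c_{ij}=\sqrt{2m}+O(\sqrt{\log n})\quad\text{for all }i\ne j.\tag{15}$$

Similarly, using a finite net of $\mathcal X$, the costs $h(x,\xi_i)$ have range $O(\sqrt{\log n})$ for every $x$. Comparison with $\lambda=0$ shows that every optimal $\lambda_n$ is at most $\bar\lambda=C'\sqrt{(\log n)/m}$, which tends to zero.

Put $\psi_i(x,\lambda)=\max_{j\ne i}\{h(x,\xi_j)-\lambda c_{ij}\}$. Then $i\in\Omega_U$ exactly when $h(x,\xi_i)>\psi_i$, and $i\in\Omega_N$ exactly when $h(x,\xi_i)<\psi_i$. We show that $\psi_i$ hardly depends on $i$.

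Fix $\eta>0$. On the event (15), a deterministic net of $O(\sqrt{\log n})$ points of $\mathcal X\times[0,\bar\lambda]$ approximates every $\psi_i$ within $\eta$. For an index set $J$, let $U_J$ be the fraction of pairs in $J$ with $|\psi_i-\psi_{i'}|>2\eta$.

Let $k=\lceil n^{1/3}\rceil$. At a net point, define

$$\psi^\circ(\xi)=\max_{j>k}\{h(x,\xi_j)-\lambda|\xi-\xi_j|\}.$$

By exchangeability, $\mathbb P(\psi_i\ne\psi^\circ(\xi_i))\le k/(n-1)$ for $i\le k$. So, with probability tending to one, equality holds for all $i\le k$ at all net points.

Given $\xi_{k+1},\dots,\xi_n$, the function $\psi^\circ$ is $\bar\lambda$-Lipschitz. The values $\psi^\circ(\xi_i)$ for $i\le k$ are then independent, and each is within $\eta$ of their common mean with probability $1-o(1)$. Hoeffding's inequality and a union bound give $\mathbb E\max_{\rm net}U_{\{1,\dots,k\}}\to0$. Since $U_{\{1,\dots,n\}}$ is the average of $U_J$ over all sets $J$ of size $k$, also $\mathbb E\max_{\rm net}U_{\{1,\dots,n\}}\to0$.

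With probability tending to one, there is thus a number $z$ such that $|\psi_i(x_n,\lambda_n)-z|\le3\eta$ for all but $\eta n$ indices. Only $O(\eta n)$ costs lie within $3\eta$ of $z$. This follows from the density bound and the uniform convergence of empirical distribution functions on a finite $\eta$-net of $\mathcal X$. Up to $O(\eta n)$ indices, $\Omega_U$ therefore consists of the scenarios with cost above $z$, and $\Omega_N$ of those with cost below $z$.

Lemma 1(ii) and (15) give $|\Omega_N|\le(\bar\rho+o(1))n$. For small $\eta$ this excludes $\lambda_n=0$, because then $|\Omega_U|\le1$. Lemma 1(ii) therefore also gives $n-|\Omega_U|\ge(\bar\rho-o(1))n$. So $(1-\bar\rho)n+O(\eta n)$ costs exceed $z$. Apply Lemma 1(iii) and let $\eta\downarrow0$. □

*Proof of Theorem 4(ii).* For $0<\lambda<1$, let $\pi(\xi,\lambda)$ be the Gaussian measure of the cone

$$\{y:y^{(1)}-\xi^{(1)}\ge\lambda|y-\xi|\}.$$

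Scenario $i$ belongs to $\Omega_U$ if its cone contains no other scenario. It belongs to $\Omega_N$ if the interior of its cone contains one.

Write $\xi=\sqrt m(p_1\omega_1+p_2\omega_2)$, where $\omega_1$ is the first coordinate vector and $\omega_2\perp\omega_1$ is a unit vector. Put $J_m(p,\lambda)=-m^{-1}\log\pi(\xi,\lambda)$. The Gaussian measure of the translates of a convex set is log-concave [14], so $J_m$ is convex in $p$.

For $y\sim\mu$, let $\sqrt m\,v_1$ and $\sqrt m\,v_2$ be the components of $y-\xi$ along $\omega_1$ and $-\omega_2$. Let $\sqrt m\,v_3$ be the length of the remaining component. These variables are independent, with $v_1\sim N(-p_1,1/m)$, $v_2\sim N(p_2,1/m)$ and $mv_3^2\sim\chi^2_{m-2}$. Laplace's method gives, along convergent sequences of arguments,

$$J_m(p,\lambda)\to J(p,\lambda)=\min_{v_1\ge\lambda|v|,\ v_3>0}\Big\{\frac{(v_1+p_1)^2+(v_2-p_2)^2+v_3^2-1}2-\log v_3\Big\}.\tag{16}$$

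This is a strictly convex program. At $p=(0,1)$, with $\ell=\sqrt{2-\lambda^2}$, the point

$$v=\big(\lambda\ell,\ 1-\lambda^2,\ \sqrt{1-\lambda^2}\big)$$

has norm $\ell$. It satisfies the Karush–Kuhn–Tucker conditions with multiplier $\lambda\ell/(1-\lambda^2)$, so it is the unique minimizer. Substitution and the envelope theorem give

$$J((0,1),\lambda)=\tfrac12\big(\lambda^2-\log(1-\lambda^2)\big),\qquad\nabla_pJ((0,1),\lambda)=(\lambda\ell,\lambda^2).$$

For $t\in\mathbb R$ and large $m$, define $\lambda_m(t)$ by

$$mJ_m((0,1),\lambda_m(t))=\log n-\lambda_\alpha t\sqrt m .$$

This is possible because $\pi$ decreases continuously from $1/2$ to $0$ as $\lambda$ goes from $0$ to $1$. By (16), $\lambda_m(t)\to\lambda_\alpha$. The convex functions $J_m(\cdot,\lambda_m(t))$ converge pointwise, so their gradients converge along every sequence $p\to(0,1)$ [18, Theorem 24.5].

Put $G(\xi)=\ell_\alpha\xi^{(1)}+\lambda_\alpha(|\xi|-\sqrt m)$. Uniformly for bounded $\xi^{(1)}$ and $|\xi|-\sqrt m$, we obtain

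$$\log\big(n\pi(\xi,\lambda_m(t))\big)=\lambda_\alpha\sqrt m\,\big(t-G(\xi)+o(1)\big).$$

The variable $G(\xi)$ has a nondegenerate normal limit. Hence, at $\lambda_m(t)$, both $\Omega_N$ and the complement of $\Omega_U$ differ from $\{i:G(\xi_i)<t\}$ in $o_P(n)$ elements.

The minimizer in (16) is unique, so for every $\eta>0$ the part of the cone with $\big||v|-\ell_\alpha\big|\ge\eta$ has exponential rate strictly larger than $\alpha$. The expected number of scenarios in that part tends to zero. Also, all $c_{ij}$ are $O(\sqrt m)$ with probability tending to one. Therefore

$$\bar\ell^\pm(x,\lambda_m(t))=\ell_\alpha\sqrt m\,\big(\mu(G<t)+o_P(1)\big).$$

Choose two values of $t$ on either side of the $\bar\rho$-quantile of the limit law of $G$. By (3), their multipliers enclose every optimal multiplier with probability tending to one. Let the two values approach each other, and apply Lemma 1(i) and (iii). □

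The 40-parameter instance of [20] uses Latin hypercube sampling from a discrete distribution, so it lies outside our assumptions. Its behavior nevertheless agrees with Theorem 4(i). Using the reported mean distance $44.4$ in place of $\sqrt{2m}$, the theorem suggests $1000(1-\rho/44.4)$ effective scenarios. This gives $775$, $550$ and $324$ at $\rho=10,20,30$, against $781$, $559$ and $335$ in [20, Table 3].

## 5 Conclusion and Future Research

We determined the asymptotic set of effective scenarios of sampled DRO-W in two regimes. In fixed dimension, under A1–A3, effectiveness follows an explicit probability $e(\xi)$. For the two-stage programs of Theorem 2, whether a scenario is effective depends on the other scenarios drawn, however large the sample is. An ineffective scenario in such a model need not indicate an unimportant region of the uncertainty. In growing dimension, under A5, cost rank determines effectiveness when $\log n=o(m)$, and this range cannot be enlarged.

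Our results do not cover other transportation norms, costs that are nonconvex in $\xi$ in fixed dimension, or decisions that break ties in ways excluded by A3. The last case includes random technology matrices with several tied slopes whose norms vary differently with the decision. Fluctuations of $|\mathcal E_n|$ and multistage models [17] are further directions.
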